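# The largest edge residual of every triangle is redundant on red–green meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study a residual-type *a posteriori* error estimator for linear finite element approximations of Neumann boundary control problems in the plane. The adaptive algorithm of Hoppe, Iliash, Iyyunni and Sweilam does not refine an element for one marked interior edge, but requires two. We ask whether the error can hide on the edges that this rule ignores. On red–green meshes that include three uniform refinements of an arbitrary initial triangulation, it cannot. If the element and Neumann residuals are kept, the three jump residuals of each triangle may be replaced by their median. The resulting estimator is equivalent to the original one, with a constant depending only on the smallest angle. This is false for the minimum in place of the median, and false for newest vertex bisection. As a consequence, the two-edge rule, applied to all elements, converges linearly up to data oscillations if the bulk parameter for the edges exceeds a threshold less than one. The underlying bulk estimate can fail for every parameter below 2/3.

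**Keywords:** *a posteriori* error analysis, boundary control problems, edge residuals, red–green refinement, bulk criterion

## 1. INTRODUCTION

The convergence theory of adaptive finite element methods rests on the refinement of a set that carries a fixed share of the error estimator (cf., e.g., [2,4,5,6]). For linear elements, the jumps across interior edges are the essential part of the residual estimator: Carstensen and Verfürth [3] showed that the element residuals can be omitted, up to data oscillations. Convergence results for control constrained problems, such as [9,11], likewise assume that whatever is marked gets refined.

The algorithm of Hoppe, Iliash, Iyyunni and Sweilam [10, Section 7] departs from this pattern. Interior edges are marked by a bulk criterion, but they trigger the refinement of an element only if *two* of its edges are marked. A marked edge without a marked partner is ignored, however large its residual. This rule is not analyzed in [10]. It raises a question about the estimator itself: can the error concentrate on a set of edges that contains at most one edge of each triangle?

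We show that the answer depends on the refinement method. It is negative for the red–green meshes of Bank, Sherman and Weiser [1], over any initial triangulation, after three uniform refinements. On these meshes every such set of edges can be deleted from the estimator (Theorem 5.1), so the median of the three jump residuals of a triangle is a reliable indicator (Theorem 5.2). For newest vertex bisection the answer is positive. We know of no earlier result that discards the dominant jump residual of every element.

The proof starts from three linear relations between the jumps at a vertex. In homogeneous form, these define the discrete holomorphic quadratic differentials of Lam and Pinkall [12]. They settle the question at once inside a uniformly refined triangle. They do not settle it vertex by vertex at green triangles or on the edges of the initial mesh, and these require a combinatorial argument. For the application to convergence we also have to deal with non-nested spaces. Zhao, Hu and Shi [14] did so under a condition on the initial mesh. We use a theorem of Feischl [7] instead.

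The paper is organized as follows. Sections 2 and 3 describe the control problem and its discretization. Section 4 introduces the median estimator, and Section 5 proves its reliability. Section 6 treats the two-edge rule and the convergence of the adaptive method. Section 7 contains examples showing the limits of these results.

## 2. THE BOUNDARY CONTROL PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon whose boundary $\Gamma$ is split into polygonal parts $\Gamma_1,\Gamma_2$. Let $c,\alpha>0$ be constants, $f,y^d\in L^2(\Omega)$ and $u^d\in L^2(\Gamma_1)$. For bounds $\psi^{(1)}<\psi^{(2)}$ in $L^\infty(\Gamma_1)$, set
$$V:=\{v\in H^1(\Omega)\mid v|_{\Gamma_2}=0\},\qquad U:=\{v\in L^2(\Gamma_1)\mid \psi^{(1)}\le v\le\psi^{(2)}\}.$$
With $a(v,w):=(\nabla v,\nabla w)_{0,\Omega}+c(v,w)_{0,\Omega}$, define affine maps $Y,P$ with values in $V$ by
$$a(Y(u),v)=(f,v)_{0,\Omega}+(u,v)_{0,\Gamma_1},\qquad a(P(y),v)=(y^d-y,v)_{0,\Omega},\qquad v\in V.$$
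The problem is to
$$\text{minimize }\ \tfrac12\|Y(u)-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u-u^d\|_{0,\Gamma_1}^2\quad\text{over }u\in U.$$
The state, co-state, control and co-control $z=(y,p,u,\sigma)$ are characterized by
$$y=Y(u),\quad p=P(y),\quad u=\Pi(u^d+p/\alpha),\quad \sigma=p+\alpha(u^d-u),\tag{2.1}$$
where $\Pi$ is the $L^2$ projection onto $U$. As in [10], we measure errors in the norm
$$|||z|||:=\|y\|_{1,\Omega}+\|p\|_{1,\Omega}+\|u\|_{0,\Gamma_1}+\|\sigma\|_{0,\Gamma_1}.$$

## 3. FINITE ELEMENT APPROXIMATION

Let $\mathscr K$ be a conforming triangulation of $\Omega$ that resolves $\Gamma_1,\Gamma_2$, with smallest angle $\gamma$. Its triangles, edges and vertices are called *macro*, and $\Sigma$ is the union of the macro edges.

A red refinement splits a triangle into four children along its midlines. After finitely many red refinements, the macro triangles and all their descendants are called *cells*, and the unrefined cells are called *leaves*. The *level* of a cell is its generation. *Neighbors* have the same level and share a side. We require:

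- **(R1)** Every triangle of the uniform refinement of the same level that shares a side with a refined cell is itself a cell.
- **(R2)** No leaf has more than one refined neighbor.
- **(R3)** Every leaf has level at least three.

Conditions (R1) and (R2) are the rules of [1].

A leaf $G$ with a refined neighbor $F$ is *green*. The common side $ab$ is its *base*, and the midpoint $m$ of the base is its *hanging node*. The opposite vertex is its *apex*, and the other two sides are its *legs*. We bisect $G$ by the *green edge* from the apex to $m$. This yields a conforming *red–green mesh* $\mathscr T_h$, whose triangles we call *elements*. All other edges of $\mathscr T_h$ are *red*. The angles of $\mathscr T_h$ are bounded below in terms of $\gamma$.

For a green leaf $G$ we always write $F=abd$, and denote by $a',b'$ the midpoints of $ad,bd$. The children of $F$ are $F_a,F_b,F_d$ at the corners and $F_0=ma'b'$ in the middle. Since $G$ is a leaf, (R1) implies:
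$$F_a\text{ and }F_b\text{ are leaves, and }F_a\text{ is not a green leaf with apex }a'.\tag{3.1}$$

Let $V_h\subset V$ be the space of continuous piecewise linear functions, with Ritz projection $R_h$. Let $M_h$ be the $L^2(\Gamma_1)$ projection onto edgewise constants. The $L^2$ projection onto the discrete controls is
$$\Pi_hv=\max\{M_h\psi^{(1)},\min\{M_hv,M_h\psi^{(2)}\}\}.$$
The discrete solution $z_h$ satisfies
$$y_h=R_hY(u_h),\quad p_h=R_hP(y_h),\quad u_h=\Pi_h(u^d+p_h/\alpha),\quad \sigma_h=M_hp_h+\alpha(M_hu^d-u_h).\tag{3.2}$$

## 4. THE MEDIAN ERROR ESTIMATOR

For an interior edge $E$ of length $h_E$ with normal $\nu_E$, set
$$\eta_E^2:=h_E\|\nu_E\cdot[\nabla y_h]\|_{0,E}^2+h_E\|\nu_E\cdot[\nabla p_h]\|_{0,E}^2,$$
and put $\eta_E:=0$ for $E\subset\Gamma$. We collect the element and Neumann residuals in
$$\begin{aligned}\rho^2:={}&\sum_{T}h_T^2\big(\|f-cy_h\|_{0,T}^2+\|y^d-y_h-cp_h\|_{0,T}^2\big)\\&+\sum_{E\subset\Gamma_1}\big(h_E\|u_h-\partial_ny_h\|_{0,E}^2+h_E\|\partial_np_h\|_{0,E}^2+\|p_h-M_hp_h\|_{0,E}^2\big).\end{aligned}$$
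The estimator of [10] is $\eta^2:=\sum_E\eta_E^2+\rho^2$. With $g:=(u^d,\psi^{(1)},\psi^{(2)})$ and $\mu:=\|g-M_hg\|_{0,\Gamma_1}$, it satisfies
$$|||z-z_h|||\le C(\eta+\mu)\tag{4.1}$$
by [10, Theorem 5.1].

Let $\hat\eta_T$ be the second largest of the three numbers $\eta_E$, $E\subset\partial T$. The *median estimator* is
$$\hat\eta^2:=\sum_T\hat\eta_T^2+\rho^2.\tag{4.2}$$
We call a set of interior edges *sparse* if it contains at most one edge of each element.

## 5. RELIABILITY OF THE ERROR ESTIMATOR

### 5.1. The equations at a vertex

For $v\in V_h$ and an interior edge $E$, let $q_E:=h_E\,\nu_E\cdot[\nabla v]$, the jump being taken in the direction of $\nu_E$. Thus $\eta_E^2=q_E(y_h)^2+q_E(p_h)^2$.

In the following sums, $E$ runs through the interior edges at a vertex $x$, and $t_E$ is the unit vector along $E$ pointing away from $x$. The gradient jumps around an interior vertex add up to zero, and the tangential derivative vanishes on $\Gamma_2$. Hence
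$$\sum_E h_E^{-1}q_Et_E=0\quad(x\in\Omega),\qquad \sum_E h_E^{-1}q_E\,n\cdot t_E=0\quad(x\in\Gamma_2\text{ not macro}).\tag{5.1}$$
For $x\notin\overline\Gamma_2$, set $r_x:=\sum_Eq_E$, and set $r_x:=0$ otherwise. If $x\notin\overline\Gamma_2$ has the hat function $\varphi_x$, Green's formula gives
$$(\nabla v,\nabla\varphi_x)_{0,\Omega}=-\tfrac12r_x+(\partial_nv,\varphi_x)_{0,\Gamma_1}.\tag{5.2}$$
Therefore (3.2) implies, with $C$ depending only on $\gamma$,
$$\sum_x\big(r_x(y_h)^2+r_x(p_h)^2\big)\le C\rho^2.\tag{5.3}$$

A set of interior edges is *balanced* at a vertex $x\in\Omega$ if it has no edge at $x$, or at least four, or exactly three that point into a common open half-plane. It is *balanced* at $x\in\Gamma$ if the number of its edges at $x$ is not one.

**Lemma 5.1.** *There is $\Lambda>1$, depending only on $\gamma$, with the following property. Let $x$ be a non-macro vertex and $|r_x|\le\tau$. Suppose that each interior edge at $x$ satisfies $|q_E|\le\tau$ or $|q_E|>\Lambda\tau$. Then the set of edges of the second kind is balanced at $x$.*

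**Proof.** Suppose it is not. Let $x\in\Omega$, and scale so that the edges at $x$ have lengths comparable to one. By (5.1), the sum of $q_E(1,t_E/h_E)\in\mathbb R^3$ over the edges of the second kind has norm at most $C\tau$.

One or two of the vectors $(1,t_E/h_E)$ are uniformly linearly independent, because the angles are bounded below. So are three, if the $t_E$ do not lie in an open half-plane. Indeed, the triangle with vertices $t_E/h_E$ then contains the origin. Its area is bounded below, since the smallest angle between the $t_E$ is bounded below and is at most $2\pi/3$. In each case $|q_E|\le C\tau$, a contradiction for large $\Lambda$.

For $x\in\Gamma$, a single value $q_E$ is bounded in the same way by $r_x$ or by the second equation in (5.1). □

### 5.2. Sparse sets cannot be balanced

The following combinatorial statement is the core of the paper. Distances are counted in edges of $\mathscr T_h$.

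**Proposition 5.1.** *There is $n_0$, depending only on $\gamma$, such that a sparse set cannot contain an edge $E$ if it is balanced at all non-macro vertices within distance $n_0$ of $E$.*

Fix a sparse set, and call its edges and their endpoints *active*. Each argument below follows a bounded number of active edges from its starting point and uses balance only at the vertices so reached. We may therefore argue as if the set were balanced at all non-macro vertices. The conclusions hold at all vertices that lie a fixed distance inside the region where it is balanced.

**Inner vertices.** A vertex is *inner* if it does not lie on $\Sigma$. An inner vertex is the midpoint of exactly one side of a cell. We call it *regular* if this side has an inner endpoint.

To describe the other inner vertices, let $K=OAB$ be a macro triangle, and put
$$A_j:=O+2^{-j}(A-O),\quad B_j:=O+2^{-j}(B-O),\quad K_j:=OA_jB_j,\quad Z_j:=A_j+B_j-O.$$
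The only sides with both endpoints on $\Sigma$ that do not lie in $\Sigma$ are the segments $A_jB_j$. Hence the non-regular inner vertices are their midpoints $Z_{j+1}$.

Balance is invariant under affine maps. At an inner vertex we may thus regard the macro triangle as equilateral. Red edges then point in six directions, numbered cyclically modulo 6, and green edges bisect the *sectors* $(i,i+1)$.

**Loaded leaves, single edges and feet.** A green leaf is *loaded* if both its legs are active. By sparsity, if the two red edges enclosing the angle of a leaf at $x$ are active, then that leaf is loaded and has apex $x$. Loaded leaves with a common leg have the same level.

An active red edge is *single at* its endpoint $x$ if it is not a leg of a loaded leaf with apex $x$.

A *foot* at an inner vertex $x$ is a green leaf with apex $x$ and base in $\Sigma$. The distance of a vertex of a cell from a side of $K$ is a multiple of the height of that cell. Consequently two feet at $x$ have the same level $j$, and then $x=Z_j$. A regular vertex thus has at most one foot.

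**Lemma 5.2.** *Let the green edge of $G$ be active.*

*(a) If $m$ is inner, then $F_a$ is a green leaf with apex $m$ whose green edge is active.*

*(b) Both base vertices of $G$ lie on $\Sigma$.*

**Proof.** (a) By sparsity, $ma$ and $mb$ are inactive. Measured from the green edge of $G$, the remaining possible edges at $m$ have the directions $120^\circ,150^\circ,180^\circ,210^\circ,240^\circ$. The first, third and fifth would be green, and the others are red. Two consecutive edges in this list cannot both be active. No two nonconsecutive ones lie in an open half-plane together with $0^\circ$. So three of them are active, and these must be the three green ones.

(b) If $a$ is inner, so is $m$. By (a), the hypothesis passes from $G$ to $F_a$, which again has the base vertex $a$. Repeating this, we obtain leaves of strictly increasing levels in consecutive sectors at $a$. This is impossible after a full turn. □

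**Lemma 5.3.** *Let $x$ be an active inner vertex.*

*(a) If no green edge at $x$ is active, then two adjacent or two opposite sectors hold loaded leaves with apex $x$. If the edge in direction $0$ is single at $x$, these sectors are $(2,3)$ and $(3,4)$.*

*(b) Let $x$ be regular and have an active green edge, and let the edge in direction $0$ be single at $x$. Then, for one of the two orientations, $(4,5)$ holds a foot and $(2,3)$ holds a loaded leaf with apex $x$.*

*(c) Let $x$ be the midpoint of a side $L$ with an inner endpoint. Let the edge in direction $0$ lie on $L$ and be single at $x$. Then $(2,3)$ and $(3,4)$ hold loaded leaves with apex $x$. In particular, $x$ is not a hanging node.*

**Proof.** (a) Three directions in an open half-plane are consecutive. Four or more directions contain three consecutive ones or are of the form $\{i,i+1,i+3,i+4\}$. If direction $0$ is single, then $1$ and $5$ are inactive.

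(b) By Lemma 5.2(b), the green edge belongs to the unique foot at $x$. Number the directions for the moment so that the foot fills $(4,5)$. Then $4$ and $5$ are inactive, and balance forces $\{0,1\}$ or $\{2,3\}$ to be active. A single edge must have direction $3$ in the first case and $0$ in the second. Renumbering gives the claim.

(c) In case (b), $L$ would be parallel to the base of the foot. The height of the foot would then be at least that of a cell with side $L$. But every cell with vertex $x$ is finer than such a cell. So (a) applies. Directions $2$ and $4$ lie on opposite sides of $L$, which excludes a hanging node. □

**Lemma 5.4.** *Let $G$ be a green leaf with an inner base vertex $a$. Number the directions at $a$ so that $G$ fills $(0,1)$ and $F$ fills $(1,2)$.*

*(a) The sector $(2,3)$ holds no loaded leaf with apex $a$.*

*(b) Let $G$ be loaded, and let $a$ be regular or have no active green edge. Then the leg of $G$ at $a$ is not single at $a$.*

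**Proof.** (a) Suppose that $H$ is such a leaf, and let $G$ have level $j$. Since $F$ is refined and $F_a$ is a leaf, $H$ has level $j+1$ or $j+2$ by (R1) and (R2). In the second case, a leg of $H$ ends at the midpoint of $aa'$. This point is a hanging node of $F_a$, and the leg is single there, contradicting Lemma 5.3(c). So $H$ is exactly one level finer than $G$.

By (3.1), the leg $aa'$ of $H$ is single at $a'$. Number the directions at $a'$ so that $0$ points to $a$ and $1$ runs along the base of $H$. Then $3$ points to $d$, and $4$ points to $b'$. Lemma 5.3(c) gives loaded leaves $H'$ in $(2,3)$ and $H''$ in $(3,4)$, with apex $a'$.

The triple $(H,a',H')$ is of the same kind as $(G,a,H)$. By the first paragraph, $H'$ has level $j+2$, and hence so does $H''$. Thus $H''$ is the child of $F_d$ at $a'$. It has the leg $a'w$, where $w$ is the midpoint of $a'b'$.

This leg is single at $w$. Otherwise the child of $F_0$ at $a'$ would be green with its base on $a'm$, which is impossible because $F_a$ is a leaf.

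Now apply Lemma 5.3(c) at $w$, with $0$ pointing to $a'$ and $1$ along the base of $H''$. The sector $(1,2)$ is filled by the refined neighbor of $H''$. Hence the loaded leaves in $(2,3)$ and $(3,4)$ have level at least $j+3$. The second one lies in the child of $F_0$ at $b'$, so this child is refined. It borders on the leaf $F_b$ of level $j+1$, which contradicts (R1).

(b) Suppose that the leg is single. By (a) and Lemma 5.3(a),(b), the sector $(1,2)$ must hold a foot. But the leaf in this sector is $F_a$, whose side opposite to $a$ is a midline of $F$ and does not lie in $\Sigma$. □

**Lemma 5.5.** *No active green edge has an inner endpoint.*

**Proof.** First let $G$ be a foot whose green edge is active. Since its apex is inner, neither $a$ nor $b$ is a macro vertex. Hence $d$ is an inner vertex of the adjacent macro triangle.

The edges $ma$ and $mb$ are inactive. By Lemma 5.2(b), so are all green edges from $m$ into $F$. Balance at $m$ therefore forces the edges towards $a'$ and $b'$ to be active. They are the legs of a loaded leaf, which is $F_0$ or its child at $m$. The first of these legs borders on $F_a$ and ends at a regular vertex, namely $a'$ or the midpoint of $ma'$. By (3.1) it is single there. This contradicts Lemma 5.4(b).

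It remains to consider an active green edge whose hanging node $m$ is inner. By Lemma 5.2(a), $F_a$ has an active green edge and the inner apex $m$. By Lemma 5.2(b), $a$ and $a'$ lie on $\Sigma$, so $ad\subset\Sigma$. Thus $F_a$ is a foot, which we have just excluded. □

**Lemma 5.6.** *Every active inner vertex is one of the points $Z_j$, $j\ge3$. If $Z_j$ is active, then:*

- *$Z_jA_jB_j$ is a loaded leaf with apex $Z_j$, so that $K_j$ is refined;*
- *at least one of $Z_jA_jA_{j-1}$ and $Z_jB_jB_{j-1}$ is a loaded foot;*
- *every active edge at $Z_j$ is a leg of one of these loaded leaves;*
- *$Z_{j+1}$ is inactive.*

**Proof.** By Lemma 5.5, Lemmas 5.3(a) and 5.4(b) now apply at all inner vertices.

Let $a$ be an inner base vertex of a loaded leaf $G$, with directions numbered as in Lemma 5.4. Direction $1$ is inactive, and $(2,3)$ holds no loaded leaf with apex $a$. By Lemma 5.3(a), $(4,5)$ holds one. Since direction $0$ is active, so does $(5,0)$. The common leg of these two leaves is single at its other endpoint $e$. Hence $e\in\Sigma$ by Lemma 5.4(b).

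Suppose that the apex $t$ of $G$ is inner as well. The same argument, applied to the loaded leaf $ate$ and its base vertex $t$, gives $b\in\Sigma$. So both vertices $b,e$ opposite to the side $at$ lie on $\Sigma$. This is impossible. The side $at$ is parallel to a side of $K$, and of $b,e$, consider the one farther from that side. Each of its barycentric coordinates is at least the corresponding coordinate of $a$ or of $t$, so it is inner.

Thus a loaded leaf with an inner apex has both base vertices on $\Sigma$. It is a foot or has a base $A_jB_j$. An active inner vertex is the apex of two such leaves, so it is some $Z_j$, and $j\ge3$ by (R3). The two possible feet at $Z_j$ lie in sectors that are neither adjacent nor opposite. This proves the first two assertions.

The third follows because no red edge joins two of the points $Z_i$, $i\ge3$. Finally, $Z_{j+1}$ is the hanging node of $Z_jA_jB_j$. The edges $Z_{j+1}A_j$ and $Z_{j+1}B_j$ share elements with active legs and are therefore inactive. So $Z_{j+1}$ has no loaded foot. □

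**Proof of Proposition 5.1.** Call an edge *transversal* if it does not lie in $\Sigma$. By Lemma 5.6, an active transversal edge either is a leg at some $Z_j$ or has both endpoints on $\Sigma$. In the second case it is the side $A_jB_j$ or the green edge of a leaf $K_j$. Hence its endpoints on $\Sigma$ are among the points $A_j,B_j$, $j\ge2$, belonging to one macro vertex $O$.

*Step 1: vertices on $\Sigma$.* An active transversal edge at $A_j$ inside $K$ ends at

1. $Z_j$ or $Z_{j+1}$, if $K_j$ is refined;
2. $B_j$ or $B_{j+1}$, if $K_j$ is a leaf;
3. $B_{j-1}$, if $K_{j-1}$ is a leaf.

The two options in the first case exclude each other by Lemma 5.6, and those in the second by sparsity. So at most one such edge is active.

By balance, all non-macro vertices on $\Gamma$ are inactive. An active non-macro vertex on an interior macro edge has exactly one active transversal edge on each side. In particular, it is one of the points $A_j,B_j$. It also has an active edge along the macro edge, either *inward* (towards $O$) or *outward*.

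*Step 2: if $K_{j+2}$ is refined, then $Z_j$ is inactive.* Otherwise we may assume that $Z_jA_jA_{j-1}$ is a loaded foot. Let $K'$ be the other macro triangle at $OA$, and mark its objects by primes. By (R1), $K'_{j+1}$ is refined.

The outward edge at $A_j$ is half of the base of the foot and is inactive. By Step 1, the inward edge is active and ends at $A_{j+1}$. The transversal edge at $A_j$ in $K'$ cannot end at $Z'_{j+1}$, for it would share an element with the inward edge. So $Z'_j$ is active, and both $Z_{j+1}$ and $Z'_{j+1}$ are inactive.

The two active transversal edges at $A_{j+1}$ must then end at $Z_{j+2}$ and $Z'_{j+2}$. They are legs of two feet with the same base $A_{j+1}A_{j+2}$. This is impossible, since the neighbor across a base is refined.

*Step 3: conclusion.* Suppose that $E$ is active, and consider its connected component in the graph of active edges. By (R3), all its vertices belong to a single macro vertex $O$. Each macro triangle at $O$ has exactly one leaf $K_i$, and by Step 2 only $Z_{i-1}$ or $Z_{i-2}$ can be active there. The number of vertices in the component is therefore bounded in terms of $\gamma$. For $n_0$ large enough, all the preceding conclusions hold on the whole component.

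The component contains a non-macro vertex on $\Sigma$. Choose one with the smallest index $j$, say $A_j$. Its outward edge is inactive, so its inward edge is active. Consider its active transversal edge in $K$.

It cannot end at $Z_j$ or $B_{j-1}$, since the component would then contain $A_{j-1}$ or $B_{j-1}$. It cannot end at $Z_{j+1}$ or $B_{j+1}$, since it would share an element with the inward edge. So it ends at $B_j$, and $K_j$ is a loaded leaf with apex $A_j$.

Now the inward edge at $B_j$ is half of the base of $K_j$ and is inactive. The outward edge at $B_j$ is inactive by the choice of $j$. This contradicts Step 1. □

### 5.3. The error estimate

**Theorem 5.1.** *There is $C_*$, depending only on $\gamma$, such that for every red–green mesh satisfying* (R1)–(R3) *and every sparse set $S$,*
$$\sum_{E\in S}\eta_E^2\le C_*\Big(\sum_{E\notin S}\eta_E^2+\rho^2\Big).\tag{5.4}$$

**Proof.** Let $v\in V_h$ and $E\in S$. Consider the patch formed by the vertices within distance $n_0$ of $E$ and the interior edges at these vertices. It has at most $n=n(\gamma)$ edges. Let $\zeta>0$ be any upper bound for the numbers $|r_x|$ and $|q_{E'}|$, $E'\notin S$, on this patch. We claim that
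$$|q_E|\le\Lambda^{n+1}\zeta.\tag{5.5}$$
One of the $n+1$ intervals $(\Lambda^i\zeta,\Lambda^{i+1}\zeta]$, $0\le i\le n$, contains none of the values $|q_{E'}|$ from the patch. Put $\tau:=\Lambda^i\zeta$ for this $i$. The edges of the patch with $|q_{E'}|>\Lambda\tau$ belong to $S$ and so form a sparse set. By Lemma 5.1, this set is balanced at all non-macro vertices of the patch. By Proposition 5.1 it does not contain $E$, which proves (5.5).

Take $v=y_h$ and $v=p_h$, square, and sum over $E\in S$. The patches have bounded overlap, so (5.3) gives (5.4). □

**Theorem 5.2.** *On red–green meshes satisfying* (R1)–(R3),
$$\hat\eta\le\eta\le C\hat\eta,$$
*with $C$ depending only on $\gamma$. In particular, $|||z-z_h|||\le C'(\hat\eta+\mu)$, and every efficiency estimate for $\eta$ holds for $\hat\eta$.*

**Proof.** The first inequality follows from $2\hat\eta_T^2\le\sum_{E\subset\partial T}\eta_E^2$.

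For the second, order the edges by $\eta_E$, breaking ties arbitrarily. Let $S$ consist of the interior edges that are largest in both adjacent elements. This set is sparse. Every other interior edge satisfies $\eta_E\le\hat\eta_T$ for an adjacent element $T$ in which it is not the largest. Hence $\sum_{E\notin S}\eta_E^2\le2\sum_T\hat\eta_T^2$. Now apply (5.4) and (4.1). □

## 6. THE BULK CRITERION AND THE TWO-EDGE RULE

Given $\Theta_1,\dots,\Theta_4\in(0,1)$, mark a set $\mathscr M$ of interior edges with
$$\Theta_1\sum_E\eta_E^2\le\sum_{E\in\mathscr M}\eta_E^2.\tag{6.1}$$
In the same way, mark edges on $\Gamma_1$ for the boundary part of $\rho^2$ and for $\mu^2$, using $\Theta_2$ and $\Theta_3$. Mark elements for the element part of $\rho^2$, using $\Theta_4$.

An element is *selected* if it is marked, has a marked edge on $\Gamma_1$, or has at least two edges in $\mathscr M$. Further elements may be selected, for instance at the discrete free boundary. The green edges are then removed, and the leaves containing selected elements are refined. Finally, (R1) and (R2) are restored by red refinements, and new green edges are inserted.

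This is the marking of [10] with two changes. We apply the two-edge test also to elements meeting $\Gamma_1$, and we sum the oscillation of the bounds over all of $\Gamma_1$, not only over the discrete active set.

**Lemma 6.1.** *Let $\Theta_1>\Theta_*:=C_*/(1+C_*)$. Let $\mathscr M_2\subset\mathscr M$ consist of the marked edges of elements with at least two edges in $\mathscr M$. Then*
$$\sum_E\eta_E^2\le C\Big(\sum_{E\in\mathscr M_2}\eta_E^2+\rho^2\Big),\tag{6.2}$$
*where $C$ depends only on $\gamma$ and $\Theta_1$.*

**Proof.** The set $S:=\mathscr M\setminus\mathscr M_2$ is sparse. With $I:=\sum_E\eta_E^2$, (5.4) and (6.1) give
$$I\le(1+C_*)\Big(\sum_{E\in\mathscr M_2}\eta_E^2+(1-\Theta_1)I\Big)+C_*\rho^2.$$
Since $(1+C_*)(1-\Theta_1)<1$, the claim follows. □

Thus the selected elements and their edges carry a fixed share of $\eta^2$. By Theorem 5.2, the same holds if (6.1) and the two-edge test are replaced by a bulk criterion for $\sum_T\hat\eta_T^2$, with any parameter in $(0,1)$. We call this variant *median marking*.

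We now replace the index $h$ by the iteration index $k$. The index $\infty$ denotes the continuous problem, with $R_\infty=I$ and $M_\infty=I$. Constants hidden in $\lesssim$ may depend on $\mathscr K,\Gamma_1,c,\alpha$ and the bulk parameters.

**Lemma 6.2.** *For all $i,k\in\mathbb N_0\cup\{\infty\}$,*
$$\begin{aligned}|||z_i-z_k|||\lesssim{}&\|(R_i-R_k)Y(u_k)\|_{1,\Omega}+\|(R_i-R_k)P(y_k)\|_{1,\Omega}\\&+\|(M_i-M_k)p_k\|_{0,\Gamma_1}+\|(M_i-M_k)g\|_{0,\Gamma_1}.\end{aligned}$$

**Proof.** The map $D(v):=v-u^d-\alpha^{-1}R_iP(R_iY(v))$ is uniformly Lipschitz on $L^2(\Gamma_1)$ and strongly monotone with constant one. We have $u_i=\Pi_i(u_i-D(u_i))$. Put $\tilde u:=\Pi_i(u_k-D(u_k))$.

Adding the variational inequalities for these two projections gives $\|u_i-u_k\|_{0,\Gamma_1}\lesssim\|\tilde u-u_k\|_{0,\Gamma_1}$. By the explicit formulas for $\Pi_i$ and $\Pi_k$, the last norm is bounded by the asserted right-hand side. The other components follow from (3.2). □

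Let $W_k\subset V_k$ consist of the functions that are affine on every leaf. Unlike the $V_k$, these spaces are nested.

**Lemma 6.3.** *For $v\in V_k$, we have $\operatorname{dist}_{H^1}(v,W_k)^2\lesssim\sum_Eq_E(v)^2$. Moreover, there is $\beta\in(0,1)$ such that for all $\ell\ge0$, $N\ge1$ and $v\in V$,*
$$\sum_{k=\ell}^{\ell+N-1}\|(R_{k+1}-R_k)v\|_{1,\Omega}^2\lesssim N^{1-\beta}\operatorname{dist}_{H^1}(v,W_\ell)^2.\tag{6.3}$$

**Proof.** For a hanging node $m$, let $\phi_m$ be its hat function with respect to the two halves of $G$ and the four children of $F$. It belongs to $V_k$ as long as $m$ is hanging. For coefficients $\delta=(\delta_m)$, write $\Phi\delta:=\sum_m\delta_m\phi_m$.

We use the strengthened Cauchy–Schwarz argument for hierarchical bases [13]. For nodes $m,m'$ of levels $i\le j$, we have $|(\nabla\phi_m,\nabla\phi_{m'})_{0,\Omega}|\lesssim2^{i-j}$. This product vanishes unless the support of $\phi_{m'}$ meets a segment on which $\nabla\phi_m$ jumps. There are $O(2^{j-i})$ such $m'$ for each $m$, and $O(1)$ such $m$ for each $m'$. The corresponding matrix block thus has norm $O(2^{(i-j)/2})$. With Friedrichs' inequality, we obtain
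$$\|\Phi\delta\|_{1,\Omega}\lesssim|\delta|,\tag{6.4}$$
where $|\cdot|$ is the Euclidean norm.

Every $v\in V_k$ has a unique decomposition $v=w+\Phi\delta$, with $w\in W_k$ and $\delta$ supported on the current hanging nodes. Here $\delta_m=v(m)-\frac12(v(a)+v(b))$. Up to a constant, $|\delta_m|$ is bounded both by $|q_E(v)|$ for the green edge $E$ of $G$ and by $|v|_{1,G}$. This proves the first claim and shows that $\|w\|_{1,\Omega}+|\delta|\lesssim\|v\|_{1,\Omega}$.

For (6.3) we use Feischl's theorem [7, Sections 3–5]. It concerns a bounded bilinear form that is uniformly inf-sup stable on nested finite-dimensional spaces $X_\ell\subset\dots\subset X_{\ell+N}$. It states that the Galerkin solutions for a common right-hand side satisfy
$$\sum_{k=\ell}^{\ell+N-1}\|x_{k+1}-x_k\|^2\le CN^{1-\beta}\|x_{\ell+N}-x_\ell\|^2,$$
with $C$ and $\beta>0$ depending only on the continuity and inf-sup constants.

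Let $\mathscr H_k$ be the set of nodes that are hanging at some step in $[\ell,k]$. Let $\mathscr D_k\subset\mathscr H_k$ contain those that are no longer hanging at step $k$. The spaces $X_k:=W_k\times\mathbb R^{\mathscr H_k}\times\mathbb R^{\mathscr D_k}$ are nested under extension by zero. On them consider the form
$$a(w+\Phi\delta,\,w'+\Phi\delta')+\lambda\cdot\delta'+\lambda'\cdot\delta .$$
It is bounded by (6.4). The multiplier $\lambda$ imposes $\delta=0$ on $\mathscr D_k$, with inf-sup constant one. Under this constraint, $w+\Phi\delta$ runs through $V_k$, and the first term is uniformly coercive. By Brezzi's theorem, the form is uniformly inf-sup stable.

For the right-hand side $a(v,w'+\Phi\delta')$, the Galerkin solution in $X_k$ satisfies $w+\Phi\delta=R_kv$. Feischl's theorem gives (6.3) with $\|v\|_{1,\Omega}$ in place of the distance. Finally, $R_{k+1}-R_k$ annihilates $W_\ell$. □

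**Theorem 6.1.** *Start from a red–green mesh satisfying* (R1)–(R3). *Use either the two-edge rule with $\Theta_1>\Theta_*$ or median marking. Then $\mu_n\to0$, and*
$$|||z-z_n|||\le C\Big(\kappa^n\eta_0+\sum_{j=0}^n\kappa^{n-j}\mu_j\Big),\qquad n\ge0.\tag{6.5}$$
*The constants $C$ and $\kappa\in(0,1)$ depend only on $\mathscr K,\Gamma_1,c,\alpha$ and the bulk parameters. In particular, $z_n\to z$.*

**Proof.** Put $\xi_k:=\eta_k+\mu_k$ and $d_k:=|||z_{k+1}-z_k|||$.

*Step 1: estimator reduction* (cf. [4]). Note that $\|p_h-M_hp_h\|_{0,E}^2=h_E^2\|\partial_sp_h\|_{0,E}^2/12$. Collect the residuals leaf by leaf, replacing the weights $h_T,h_E$ by $2^{-j}$ on a leaf of level $j$. This gives an equivalent estimator $\tilde\eta$.

Evaluate $\tilde\eta$ on the new mesh with the old solution $z_k$. No new jumps occur. So the squared contribution of an unrefined leaf is unchanged, and that of a refined leaf is at least halved. An old green edge crosses new leaves only along their medians. Hence $y_{k+1}-y_k$ and $p_{k+1}-p_k$ are piecewise affine on the barycentric subdivisions of the new leaves, and inverse estimates apply. Since the refined leaves carry a fixed share of the estimator,
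$$\tilde\eta_{k+1}\le\kappa_0\tilde\eta_k+Cd_k,\qquad\kappa_0<1.\tag{6.6}$$

*Step 2: the increments.* By (4.1) and Lemma 6.3, the distances of $y$ and $p$ from $W_\ell$ are $\lesssim\xi_\ell$. So is $\|p-M_\ell p\|_{0,\Gamma_1}$. The partitions of $\Gamma_1$ are nested. Lemma 6.2, applied to the pair $(k,\infty)$, therefore yields
$$|||z-z_k|||\lesssim\xi_\ell,\qquad k\ge\ell.\tag{6.7}$$
Now apply Lemma 6.2 to $(k+1,k)$, and write
$$Y(u_k)=y+Y'(u_k-u),\qquad P(y_k)=p+P'(y_k-y),\qquad p_k=p+(p_k-p),$$
where $Y',P'$ are the linear parts of $Y,P$. Sum the squares over $\ell\le k<\ell+N$. The terms containing $y$, $p$ and $g$ contribute $\lesssim N^{1-\beta}\xi_\ell^2$, by (6.3) and the orthogonality of the differences $M_{k+1}-M_k$.

For the remaining terms we exploit compactness, in the spirit of [8]. The operator $Y':L^2(\Gamma_1)\to V$ is compact. Approximate it within $\varepsilon$ by an operator of finite rank, and apply (6.3) to a basis of the range. This gives
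$$\sum_{k=\ell}^{\ell+N-1}\|(R_{k+1}-R_k)Y'\|^2\le C\varepsilon^2N+C_\varepsilon N^{1-\beta}.$$
The same argument applies to $P':V\to V$, and to the trace $V\to L^2(\Gamma_1)$ combined with $M_{k+1}-M_k$. With (6.7) and (6.6), we obtain
$$\sum_{k=\ell+1}^{\ell+N}\eta_k^2\lesssim\eta_\ell^2+\sum_{k=\ell}^{\ell+N-1}d_k^2\le o(N)\,\xi_\ell^2\qquad(N\to\infty),$$
uniformly in $\ell$, in the meshes and in $f,y^d,g$.

*Step 3: iteration.* For a fixed large $N$, every $\ell$ thus has a successor $k\in(\ell,\ell+N]$ with $\xi_k\le\frac12\xi_\ell+\mu_\ell$. Iterate this from $\ell=0$, and use (6.7) between successive indices. This gives (6.5) with $\kappa=2^{-1/N}$.

*Step 4: the data.* The projections $M_kg$ converge in $L^2(\Gamma_1)$ to some $\bar g$. Let $\omega_k$ be the union of the edges on $\Gamma_1$ bisected in step $k$. The bulk criterion gives
$$\Theta_3^{1/2}\mu_k\le\|g-\bar g\|_{0,\omega_k}+\|\bar g-M_kg\|_{0,\Gamma_1}.$$
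By Lebesgue's differentiation theorem, $g=\bar g$ at almost every point lying in infinitely many $\omega_k$. Dominated convergence shows that $\mu_k\to0$. □

## 7. EXAMPLES

All three examples use the same data:
$$\Omega=\{|x_1|<x_2<1\},\qquad\Gamma_1=(-1,1)\times\{1\},\qquad y^d=x_2^2-x_1^2,$$
$$f=cy^d,\qquad u^d=3,\qquad\psi^{(1)}=0,\qquad\psi^{(2)}=2,\qquad\alpha=1.$$
The solution is $y=y^d$, $p=0$, $u=2$, and $\mu=0$ on every mesh. Let $h=2^{-n}$.

On each mesh below we exhibit $v_h\in V_h$ with $\|y-v_h\|_{0,\Omega}=O(h^2)$, with $\partial_nv_h=2+O(h)$ on $\Gamma_1$, and with
$$(\nabla v_h,\nabla\varphi)_{0,\Omega}=(2,\varphi)_{0,\Gamma_1},\qquad\varphi\in V_h.\tag{7.1}$$
The discrete state for the control $2$ then differs from $v_h$ by $O(h^2)$ in $H^1(\Omega)$, and its co-state is $O(h^2)$ in $H^1(\Omega)$. By an inverse estimate, this co-state tends to zero uniformly, so (3.2) holds with $u_h=2$ for small $h$. Consequently,
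$$\sum_E\big(\eta_E-|q_E(v_h)|\big)^2=O(h^4),\qquad\rho=O(h^{3/2}),\qquad\|y-y_h\|_{1,\Omega}\gtrsim h.\tag{7.2}$$
The last bound holds for every piecewise linear approximation of $y$ on these meshes. In (6.1), we mark edges in order of decreasing $\eta_E$ until the criterion holds.

**Example 1 (newest vertex bisection).** Uniform bisection of the triangle $\Omega$, starting with its longest side, produces the square grid of width $h$ with both diagonals in every square. Let $\iota$ be the piecewise linear interpolant of $t^2$ on $h\mathbb Z$, and put $v_h:=\iota(x_2)-\iota(x_1)$.

Then $q_E=2h^2$ on horizontal edges, $q_E=-2h^2$ on vertical edges, and $q_E=0$ on diagonal edges. Also $\partial_nv_h=2-h$, so (7.1) follows from (5.2).

Each element has only one edge parallel to an axis. By (7.2), $\hat\eta=O(h^{3/2})$, so the median estimator is not reliable. Moreover, for every fixed $\Theta_1<1$, only $O(1)$ diagonal edges are marked. The right-hand side of (6.2) is then $O(h^3)$, while the left-hand side is of order $h^2$. Thus Theorems 5.1 and 5.2 and Lemma 6.1 all fail for this refinement method.

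**Example 2 (the minimum).** Split $\Omega$ along $x_1=0$ and refine uniformly by red refinement. The same $v_h$ satisfies (7.1), and every element has a diagonal edge. If the median in (4.2) is replaced by the minimum, the estimator is $O(h^{3/2})$ and is not reliable. So a second edge of each triangle cannot be discarded.

**Example 3 (the bulk parameter).** Refine the single macro triangle $\Omega$ uniformly $n$ times, and let $v_h$ be the nodal interpolant of $y$. Then $q_E=8h^2$ on horizontal edges and $q_E=-4h^2$ on all others. Also $\partial_nv_h=2-2h$, which gives (7.1).

The horizontal edges form a sparse set and carry the share $2/3+o(1)$ of $\sum_E\eta_E^2$. For fixed $\Theta_1<2/3$, (7.2) shows that only $O(1)$ other edges are marked. Hence (6.2) fails, and necessarily $\Theta_*\ge2/3$ for this macro triangle.

**Remark 7.1.** The value $2/3$ is also the exact local bound inside uniformly refined equilateral or right isosceles triangles. Let $\pm e_1,\pm e_2,\pm e_3$ be the edge vectors at a vertex, with $e_1+e_2+e_3=0$. Write the corresponding values of $q$ as $s_i\pm t_i$. Then $r_x=0$ and (5.1) say that $\sum s_i=0$ and that $t$ is a multiple of $(|e_i|^2)_i$, that is, of $(1,1,1)$ or $(1,1,2)$. Hence
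$$s_i^2\le\tfrac23|s|^2,\qquad t_i^2\le\tfrac23|t|^2,\qquad|s\cdot t|\le\tfrac13|s||t|.$$
A sparse set at the vertex is an opposite pair or lies in one of the triples $\pm\{e_1,e_2,e_3\}$. It therefore carries at most two thirds of $\sum q_E^2=2|s|^2+2|t|^2$.

The values $0.7$ and $0.8$ used in [10] exceed this local bound. We have not determined the best threshold on graded meshes, and we do not claim that they exceed $\Theta_*$. Median marking needs no such restriction.
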